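# Cumulative Step-size Adaptation on Cone-Monotone Functions: The Sharp Ridge Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linear functions, the step-size of the $(1,\lambda)$ Evolution Strategy with Cumulative Step-size Adaptation is known to diverge geometrically. We determine how far a function may depart from linearity before this property is lost. In large dimension, divergence holds almost surely on every function whose gradient stays within an angle $\theta<\pi/4$ of a fixed direction, with an explicit lower bound on the rate. No convexity, smoothness or scaling-invariance is needed. When the memory of the path is short compared with the dimension, the sharp ridge attains the bound asymptotically, and it causes premature convergence for every $\theta>\pi/4$.

## 1 Introduction

The $(1,\lambda)$ Evolution Strategy (ES) minimizes $f:\mathbb R^n\to\mathbb R$ by sampling $\lambda$ Gaussian children around a parent and moving to the best one. Cumulative Step-size Adaptation (CSA), the step-size rule of the CMA-ES [9], scales the samples according to the length of a path that averages the last $1/c$ steps or so. Chotard, Auger and Hansen [4] proved that on linear functions the step-size $\sigma_t$ diverges geometrically for $\lambda\ge2$ and $c<1$. For small $c$, their rate for $\ln(\sigma_t)/t$ is equivalent to $\mu^2/(dn)$, where $d$ is the damping and $\mu$ the expected maximum of $\lambda$ standard normal variables.

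Their proof uses that the selected steps are i.i.d. Later Markov chain analyses cover a linear constraint [5], smooth scaling-invariant functions without cumulation [11], and the CMA-ES on ellipsoids [7]. The authors of [11] regard scaling-invariance as the limit of that method. Gissler [8] goes beyond it near nondegenerate local minima, without cumulation.

Closest to our example are the studies of ridge functions by Arnold [1] and by Arnold and MacLeod [2], which use mean-value approximations for $n\to\infty$. The prediction that CSA stagnates on a sharp ridge of slope larger than one, and the stationarity equations behind it, belong to that line of work.

In this paper we study the class $\mathcal C_\theta$ of *cone-monotone* functions, the Borel functions such that
$$f(x+v)>f(x)\quad\text{whenever}\quad [v]_1>\|v^\perp\|\tan\theta . \tag{1}$$
It contains every $C^1$ function whose gradient is nonzero and within angle $\theta$ of $e_1$, and it is closed under strictly increasing transformations. We prove that the divergence rate is at least $(R(\theta)-o(1))/n$ on the whole class if $\theta<\pi/4$, and that the sharp ridge does no better. For the damping $d=1$ used in [4],
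$$R(\theta)=\mu^2\bigl(1-\sqrt2\sin\theta\bigr).$$
To our knowledge, no divergence bound for CSA was known on such a class, for any $\theta>0$. The proof compares the likelihoods of a trajectory read forwards and backwards, in the spirit of Föllmer's entropy approach to time reversal [6].

Section 2 defines the algorithm and gives preliminary results. Section 3 proves the lower bound, and Section 4 the matching example. Section 5 shows that the bound fails for every $\theta>0$ if the function may change between iterations. Section 6 is a summary.

*Notations.* We write $[x]_1$ for the first coordinate of $x$, and $x^\perp=x-[x]_1e_1$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $N$ denotes a standard Gaussian vector. We fix $\lambda\ge2$, $d>0$ and $\theta\in(0,\pi/2)$, and put
$$\alpha=\mu\sin\theta,\qquad\beta=\mu\cos\theta,\qquad a=1-c .$$
The dimension $n$ is large and $c=c(n)\in(0,1)$. Constants $C$ do not depend on $n$, and $o(1)$ is a deterministic quantity vanishing as $n\to\infty$. Neither depends on $f$, on time or on the initial state. In contrast, $o(T)$ refers to $T\to\infty$ at fixed $n$, almost surely and uniformly in the start $S\le T$ of a time window.

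## 2 The $(1,\lambda)$-CSA-ES

The initial state $(X_0,\sigma_0,p_0)$ is arbitrary, and by conditioning we take it deterministic. At iteration $t$ the children are $X_t+\sigma_t\xi_{t,i}$, $1\le i\le\lambda$, with independent $\xi_{t,i}\sim\gamma$. Let $\xi_t$ be the step of the child of smallest $f$-value. As in [4],
$$X_{t+1}=X_t+\sigma_t\xi_t,\qquad p_{t+1}=ap_t+\sqrt{c(2-c)}\,\xi_t,\qquad \delta_t:=\ln\frac{\sigma_{t+1}}{\sigma_t}=\frac c{2d}\Bigl(\frac{\|p_{t+1}\|^2}n-1\Bigr).$$
Let $\mathbb E_t$ be the expectation given the past $\mathcal F_t$. We put
$$b_t=b(X_t,\sigma_t)=\mathbb E_t\xi_t,\qquad h_t=\mathbb E_t\|\xi_t\|^2-n .$$

To define the rate for a general damping, factor
$$G(s):=\frac{\mu^2-\alpha s}d+\alpha s-\frac{s^2}2=\frac{(s_*-s)(s+s')}2,\qquad s_*,s'>0,$$
and set
$$R(\theta)=\frac{\mu^2-\alpha s_*}{d}=\frac{s_*^2}2-\alpha s_* . \tag{2}$$
Since $G(2\alpha)=\mu^2\cos(2\theta)/d$, both $s_*-2\alpha$ and $R(\theta)$ have the sign of $\cos2\theta$. For $d=1$ we have $s_*=\sqrt2\mu$.

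**Preliminary results on cone-monotone functions.** By (1) and Fubini's theorem, level sets are Lebesgue-null, so ties have probability zero.

**Lemma 1.** *Let $f\in\mathcal C_\theta$.*

*(i) Given $\mathcal F_t$, the step $\xi_t$ has density at most $\lambda$ with respect to $\gamma$, and $\|b\|\le\mu$.*

*(ii) $[b]_1\le-\beta$ and $\|b+\beta e_1\|\le\alpha$.*

*(iii) $\|b(x,\sigma)-b(x,\sigma')\|\le C\sqrt n\,|\ln(\sigma/\sigma')|$.*

*Proof.* (i) Let $F$ be the distribution function of $f(x+\sigma N)$ and $U(y)=F(f(x+\sigma y))$. The density of the selected step is
$$\lambda(1-U)^{\lambda-1}=\int_0^1\mathbf 1_{B_u}\,\lambda(\lambda-1)(1-u)^{\lambda-2}\,du,\qquad B_u=\{U\le u\},\quad\gamma(B_u)=u . \tag{3}$$
For a unit vector $v$ we have $\langle v,\xi_t\rangle\le\max_i\langle v,\xi_{t,i}\rangle$, so $\|b\|\le\mu$.

(ii) The open ball of centre $\varepsilon e_1$ and radius $\varepsilon\cos\theta$ lies in the cone of (1). Hence $B_u+\varepsilon e_1$ contains the open $(\varepsilon\cos\theta)$-neighbourhood of $B_u$. By the Gaussian isoperimetric inequality [3], this neighbourhood has measure at least $\Phi(\Phi^{-1}(u)+\varepsilon\cos\theta)$, where $\Phi$ is the normal distribution function. Differentiating at $\varepsilon=0$ gives
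$$-\int_{B_u}[y]_1\,d\gamma(y)\ge\cos\theta\;\Phi'(\Phi^{-1}(u)).$$
For $f(x)=[x]_1$ the left side equals $\Phi'(\Phi^{-1}(u))$, and $[b]_1=-\mu$. Integrating as in (3) therefore gives $[b]_1\le-\mu\cos\theta$. Then $\|b+\beta e_1\|^2\le\mu^2-\beta^2=\alpha^2$.

(iii) Let $B\subset\mathbb R^k$ be a Borel set. The derivatives in $\ln\sigma$ of $\mathbb E\,\mathbf 1_B(x+\sigma N)$ and $\mathbb E[N\mathbf 1_B(x+\sigma N)]$ are $\mathbb E[(\|N\|^2-k)\mathbf 1_B]$ and $\mathbb E[N(\|N\|^2-k-1)\mathbf 1_B]$. By the Cauchy–Schwarz inequality and Bessel's inequality $\|\mathbb E[NH]\|^2\le\mathbb EH^2$,
$$\text{both derivatives have norm at most }\sqrt{2k+1}. \tag{4}$$
Apply this with $k=\lambda n$ to the set of populations in which the first child is selected. ∎

Time averages will take the place of an invariant measure. We write
$$U_t\preceq V_t\quad\text{if}\quad\sum_{t=S}^{T-1}(U_t-V_t)\le o(T),$$
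and $U_t\approx V_t$ if the reverse relation also holds. We use three rules.

* If $U_t$ is $\mathcal F_{t+1}$-measurable and $\sup_t\mathbb EU_t^2<\infty$, then $\max_{t\le T}|U_t|=o(T)$ and $U_{t+1}\approx U_t\approx\mathbb E_tU_t$. This follows from the Borel–Cantelli lemma and the strong law for martingales.
* If moreover $U_t$ is $\mathcal F_t$-measurable and $\mathbb E_tU_{t+1}\le(1-\eta)U_t+V_t$, then $\eta U_t\preceq V_t$.
* If $U_t^2\preceq x$ and $V_t^2\preceq y$ for constants $x,y>0$, then $|U_tV_t|\preceq\sqrt{xy}$.

By Lemma 1(i), all moments of $\xi_t$, $p_t$ and $\delta_t$ are bounded in $t$.

Rescale the path as $q_t=\sqrt{c/(2-c)}\,p_t$, so that $q_{t+1}=aq_t+c\xi_t$. Put
$$A_t=\|q_t\|^2-\frac{cn}{2-c},\qquad\Gamma_t=a\langle q_t,\xi_t\rangle+\frac c2\bigl(\|\xi_t\|^2-n\bigr).$$
Then $A_{t+1}=a^2A_t+2c\Gamma_t$, and therefore
$$dn\,\delta_t=\frac{2-c}2A_{t+1}=\Gamma_t-\frac{a^2}{2c}(A_{t+1}-A_t). \tag{5}$$

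**Lemma 2.** *Whenever Lemma 1(i) holds,*
$$dn\,\delta_t\approx\mathbb E_t\Gamma_t=a\langle q_t,b_t\rangle+\tfrac c2h_t,\qquad [q_t]_1^2\preceq\lambda,\qquad\|q_t\|^2+\Gamma_t^2+A_t^2+n^2\delta_t^2\preceq C(1+cn).$$

*Proof.* The first claim follows from (5), and the second from $[q_{t+1}]_1^2\le a[q_t]_1^2+c[\xi_t]_1^2$. Separating mean and variance gives $\mathbb E_t\|q_{t+1}\|^2\le a\|q_t\|^2+c\mu^2+\lambda c^2n$, so $\|q_t\|^2\preceq\mu^2+\lambda cn$. The density bound gives $\mathbb E_t\Gamma_t^2\le\lambda(\|q_t\|^2+c^2n/2)$. Finally, $A_{t+1}$ is a convex combination of $A_t$ and $2\Gamma_t/(2-c)$, so $A_t^2\preceq4\Gamma_t^2$, and (5) bounds $\delta_t$. ∎

## 3 Divergence rate on cone-monotone functions

In this section $f\in\mathcal C_\theta$ and $c\ln n\to0$. This includes the usual range $1/n\le c\le1/\sqrt n$. We put
$$L_t=n\ln\sigma_t,\qquad M_{S,T}=\max_{S\le t\le T}(L_t-L_S),\qquad\hat\sigma_t=\exp\bigl(\lfloor n^2\ln\sigma_t\rfloor/n^2\bigr).$$

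By Lemma 2 we must bound $h_t$ and $\langle q_t,b_t\rangle$ from below. The immediate bounds are of order $-\sqrt n$ and $-\sqrt{cn}$, which is not enough. However, $b_t$ depends only on the position and the step-size. Given the step-sizes, the position can be recovered from the end point and the *later* steps, whereas $q_t$ is made of the *earlier* steps. The next lemma limits the correlation between such quantities.

**Lemma 3.** *Let $(Z_k,J_k)$ be adapted to a filtration $(\mathcal G_k)$, with $Z_k\in\mathbb R^n$ and $J_k$ in a countable set. Suppose that*
$$Z_{k+1}=Z_k+\varsigma(J_k)(z_k-y)$$
*for a fixed vector $y$ and a positive function $\varsigma$. Suppose that, given $\mathcal G_k$, the vector $z_k$ has a density with respect to $\gamma$ whose value at $z_k$ is at most $e^{\ell_k}$. Let $\pi_k$ be deterministic stochastic matrices, and $\ell'_k=-\ln\pi_k(J_k,J_{k+1})$.*

*For each window $S<T$ and each $S\le k<T$, let $w_k\in\mathbb R^n$ be a Borel function of $(Z_i)_{k<i\le T}$ and $(J_i)_{S\le i\le T}$. Then almost surely, for all large $T$ and all $S<T$,*
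$$\sum_{k=S}^{T-1}\Bigl(\langle w_k,z_k\rangle-\frac{\|w_k\|^2}2\Bigr)\le\sum_{k=S}^{T-1}(\ell_k+\ell_k')+(n+1)\ln\Bigl(1+\frac{\|Z_T-Z_S\|}{\varsigma(J_S)}\Bigr)+3\ln T .$$

*Proof.* We may assume that $e^{\ell_k}$ equals the density. Fix the window, put $\zeta=(Z_T-Z_S)/\varsigma(J_S)$, and let $H$ be the exponential of the left side times $(1+\|\zeta\|)^{-n-1}$. For any $g\ge0$,
$$\mathbb E\bigl[e^{-\ell_k-\ell_k'}g(z_k,J_{k+1})\mid\mathcal G_k\bigr]\le\sum_j\pi_k(J_k,j)\int g(z,j)\,d\gamma(z).$$
Apply this for $k=T-1,\dots,S$. With $\varphi$ the Lebesgue density of $\gamma$, we find that $\mathbb E[He^{-\sum(\ell_k+\ell_k')}\mid\mathcal G_S]$ is at most an average, over fixed label sequences, of
$$\int(1+\|\zeta\|)^{-n-1}\prod_{k=S}^{T-1}\varphi(z_k-w_k)\;dz_S\cdots dz_{T-1}.$$
Replace the variable $z_S$ by $\zeta$. The Jacobian is one, and $w_k$ now depends only on $\zeta,z_{k+1},\dots,z_{T-1}$. Bound the factor $k=S$ by one, and integrate $z_{S+1},\dots,z_{T-1}$ in this order. Each integral equals one, which leaves $I_n=\int(1+\|\zeta\|)^{-n-1}d\zeta<\infty$.

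By Markov's inequality the claim fails for this window with probability at most $I_nT^{-3}$. This is summable over all windows. ∎

In both applications below, the scale $\varsigma$ is within a constant factor of the current step-size and the $z_k$ are bounded in $L^2$. The last two terms of Lemma 3 are then at most $(1+1/n)M_{S,T}+o(T)$.

The first application shows that a fixed function cannot keep selecting short steps.

**Lemma 4.** $\displaystyle\sum_{t=S}^{T-1}h_t\ge-C(T-S)\ln n-CM_{S,T}-o(T).$

*Proof.* Write each $\xi_{t,i}$ as $(N_i'+N_i'')/\sqrt2$ with independent standard Gaussian halves, and include these in $\mathcal F_{t+1}$. Let $\xi',\xi''$ be the halves of the selected child. Differences of halves are independent of their sums, so $(\xi'-\xi'')/\sqrt2\sim\gamma$. Hence $h_t=2\,\mathbb E_t\langle\xi',\xi''\rangle$.

Let $Y_t=X_t+\sigma_t\xi'/\sqrt2$, and let $\tau$ be the second smallest $f$-value among the children. For a Borel set $B$ define, with $Y_t$ held fixed,
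$$P(B,\sigma)=\mathbb E_N\mathbf 1_B(Y_t+\sigma N/\sqrt2),\qquad Q(B,\sigma)=\mathbb E_N\bigl[N\mathbf 1_B(Y_t+\sigma N/\sqrt2)\bigr].$$
Take $B=\{f<\tau\}$ and $\nu=P(B,\sigma_t)$. By exchangeability of the children, the following holds given $\mathcal F_t$.

* The pair $(\xi',\tau)$ has density $\lambda\nu$ with respect to the product of $\gamma$ and the law of the best $f$-value of $\lambda-1$ children.
* Given also $(\xi',\tau)$, the vector $\xi''$ has density at most $1/\nu$ with respect to $\gamma$, and mean $Q(B,\sigma_t)/\nu$.

Let $\hat\nu$ be the smallest positive multiple of $n^{-2}$ with $\hat\nu\ge\nu$. Let $\hat B$ be the sublevel set of $f$ with $P(\hat B,\hat\sigma_t)=\hat\nu$, defined as in (3). Put $W_t=Q(\hat B,\hat\sigma_t)/\hat\nu$, which is a function of $(Y_t,\hat\sigma_t,\hat\nu)$. Bessel's inequality gives $\|W_t\|^2\le1/\hat\nu\le n^2$, and hence $\mathbb E_t\|W_t\|^2\le\lambda$.

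The sets $B$ and $\hat B$ are nested, so (4) gives $P(B\triangle\hat B,\hat\sigma_t)\le Cn^{-3/2}$. By (4) and Bessel's inequality,
$$\|Q(B,\sigma_t)-\nu W_t\|\le Cn^{-3/2}+Cn^{-3/4}+(\hat\nu-\nu)\|W_t\|\le Cn^{-3/4}.$$
The two distributional facts above then give
$$|h_t-2\,\mathbb E_t\langle\xi',W_t\rangle|\le C\sqrt n\,n^{-3/4}\le C. \tag{6}$$

We apply Lemma 3 to the half-steps, with $y=0$ and scale $\hat\sigma_t/\sqrt2$:
$$(Z_{2t},J_{2t})=(X_t,\hat\sigma_t),\qquad(Z_{2t+1},J_{2t+1})=(Y_t,(\hat\sigma_t,\hat\nu)).$$
Here $\mathcal G_{2t}=\mathcal F_t$, and $\mathcal G_{2t+1}$ also contains $(\xi',\tau)$. With $\rho=\sigma_t/\hat\sigma_t=1+O(n^{-2})$ we have $z_{2t}=\rho\xi'$ and $z_{2t+1}=\rho\xi''$. We can take
$$\ell_{2t}+\ell_{2t+1}=\ln\frac\lambda\nu-2n\ln\rho+\frac{\rho^2-1}2\bigl(\|\xi'\|^2+\|\xi''\|^2\bigr)\preceq C,$$
where we used $\mathbb E_t|\ln\nu|^k\le\lambda\sup_{0<u\le1}u|\ln u|^k$ for $k=1,2$.

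Let $\pi_{2t}$ keep $\hat\sigma_t$ and choose $\hat\nu$ uniformly among its $n^2$ values. Let $\pi_{2t+1}$ give an increment $j$ of the integer $n^2\ln\hat\sigma_t$ a probability proportional to $e^{-|j|/n^2}$. Then $\ell'_{2t}+\ell'_{2t+1}\le|\delta_t|+C\ln n\preceq C\ln n$.

With $w_{2t}=-W_t$ and $w_{2t+1}=0$, Lemma 3 gives the stated lower bound for $\sum\rho\langle\xi',W_t\rangle$. Since $|(\rho-1)\langle\xi',W_t\rangle|\preceq C$, the claim follows from (6). ∎

The second application needs the exact constant. A selected step may have relative entropy larger than $\|b_t\|^2/2$, so applying Lemma 3 to $X_t$ would lose too much. We apply it to a walk with shifted Gaussian steps that stays close to $X_t$ and meets it periodically.

**Lemma 5.** *For each fixed $\kappa>0$,*
$$\sum_{t=S}^{T-1}\langle q_t,b_t\rangle\ge\Bigl(\beta^2-\frac{\alpha^2}2\Bigl(\kappa+\frac1\kappa\Bigr)-o(1)\Bigr)(T-S)-\kappa\Bigl(1+\frac1n\Bigr)M_{S,T}-o(T).$$

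*Proof.* Fix $\varepsilon\in(0,1/2)$. The constants $C$ will not depend on $\varepsilon$. Choose integers $m=m(n)$ with $m/\ln n\to\infty$ and $mc\to0$.

*Step 1: centring.* Put $v_t=b(X_t,\hat\sigma_t)+\beta e_1$ and $q_t'=q_t+\beta e_1$. By Lemma 1(ii), $\|v_t\|\le\alpha$, $[v_t]_1\le0$ and $[q_t]_1\approx[b_t]_1\le-\beta$. We have
$$\langle q_t,b(X_t,\hat\sigma_t)\rangle=\langle q'_t,v_t\rangle-\beta[v_t]_1-\beta[q_t]_1 .$$
By Lemmas 1(iii) and 2, replacing $\hat\sigma_t$ with $\sigma_t$ costs $o(1)$. Thus
$$\langle q_t,b_t\rangle\succeq\beta^2+\langle q_t',v_t\rangle-o(1). \tag{7}$$

*Step 2: the labels.* Let $x_t=\sqrt n\ln\sigma_t$, and let $k_0$ be an integer nearest to $x_0$. Set $k_{t+1}=k_t$ if $|x_{t+1}-k_t|\le1$. Otherwise let $k_{t+1}$ be an integer nearest to $x_{t+1}$. In both cases
$$|k_{t+1}-k_t|\le3\bigl(|x_{t+1}-k_t|-|x_{t+1}-k_{t+1}|\bigr).$$
The triangle inequality, telescoping and Lemma 2 give $|k_{t+1}-k_t|\preceq3\sqrt n|\delta_t|\preceq o(1)$. Put $\bar\sigma_t=e^{k_t/\sqrt n}$ and $\rho_t=\sigma_t/\bar\sigma_t$. Then $|\ln\rho_t|\le n^{-1/2}$. Since $\delta_t\ge-c/(2d)$, we also have $\bar\sigma_t/\bar\sigma_{t+1}\le1+o(1)$.

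Fix a residue class modulo $m$, and call its elements *marked*. Let $J_t=(k_t,\hat\sigma_t)$ at marked times, and $J_t=k_t$ otherwise. Let $\pi_t$ give an increment $j$ of $k_t$ the probability $\varepsilon^{|j|}(1-\varepsilon)/(1+\varepsilon)$. If $t+1$ is marked, let it also choose $\hat\sigma_{t+1}$ uniformly among the at most $4n^2$ values compatible with $k_{t+1}$. Then
$$\ell'_t\preceq3\varepsilon+o(1)+C(\ln n)/m=3\varepsilon+o(1). \tag{8}$$

*Step 3: the auxiliary walk.* Talagrand's inequality [10] states that a law of relative entropy $H$ with respect to $\gamma$ can be coupled with $\gamma$ at mean squared distance at most $2H$. The coupling can be chosen measurably in the law [12, Cor. 5.22]. By Lemma 1(i) we can therefore include in $\mathcal F_{t+1}$ a vector $g_t$, of law $\gamma$ given $\mathcal F_t$, with $\mathbb E_t\|\xi_t-g_t\|^2\le2\ln\lambda$.

Define $Z_0=X_0$, $D_t=(X_t-Z_t)/\bar\sigma_t$ and $Z_{t+1}=Z_t+\bar\sigma_t(z_t-\beta e_1)$, where
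$$z_t=\begin{cases}g_t+b_t+\beta e_1+\varepsilon D_t&\text{if }t+1\text{ is not marked},\\ \rho_t\xi_t+\beta e_1+D_t&\text{if }t+1\text{ is marked}.\end{cases}$$
Thus $Z_t=X_t$ at marked times. If $t+1$ is not marked,
$$D_{t+1}=\frac{\bar\sigma_t}{\bar\sigma_{t+1}}\bigl((1-\varepsilon)D_t+(\rho_t\xi_t-g_t-b_t)\bigr).$$
The innermost bracket has conditional mean $(\rho_t-1)b_t=O(n^{-1/2})$ and conditional second moment at most $C$. So $\mathbb E_t\|D_{t+1}\|^2\le(1-\varepsilon)\|D_t\|^2+C$ for large $n$. On a *block* $t\le j<t+m$ with $t$ marked, we obtain $\mathbb E_t\|D_j\|^2\le C/\varepsilon$.

If $j+1$ is not marked, $z_j$ is a shifted Gaussian vector, and its log-density satisfies $\mathbb E_j\ell_j\le(\alpha+\varepsilon\|D_j\|)^2/2$. If $j+1$ is marked, take $\ell_j=\ln\lambda-n\ln\rho_j+(\|z_j\|^2-\|\xi_j\|^2)/2$. Since $|h_j|\le C\sqrt n$,
$$\mathbb E_j\ell_j\le\frac n2(\rho_j^2-1-2\ln\rho_j)+\frac{\rho_j^2-1}2h_j+C(1+\|D_j\|^2)\le C(1+\|D_j\|^2).$$
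The martingale strong law, applied to the sums over blocks, gives
$$\ell_j\preceq\alpha^2/2+C\sqrt\varepsilon+o(1). \tag{9}$$

Finally, let $\Delta_j=\xi_j+\beta e_1-z_j$. At the last index of a block, $\Delta_j=(1-\rho_j)\xi_j-D_j$. At the other indices $\Delta_j=(\xi_j-g_j-b_j)-\varepsilon D_j$, where the bracket is a martingale difference with second moment at most $C$. Hence, for marked $t$,
$$\mathbb E_t\Bigl\|\sum_{j=t}^{t+m-1}a^{t+m-1-j}\Delta_j\Bigr\|\le C\bigl(\sqrt m+m\sqrt\varepsilon+\varepsilon^{-1/2}\bigr). \tag{10}$$

*Step 4: reversal.* For $S\le j<T$ put
$$w_j=mc\sum_{t\text{ marked},\ j<t<T}a^{t-1-j}v_t,\qquad\text{so that}\qquad\|w_j\|\le\frac{mc\,\alpha}{1-a^m}=\alpha+o(1).$$
Expanding $q'_t=a^{t-S}q'_S+c\sum_{j=S}^{t-1}a^{t-1-j}(z_j+\Delta_j)$ gives
$$m\sum_{t\text{ marked},\ S\le t<T}\langle q_t',v_t\rangle=\sum_{j=S}^{T-1}\langle w_j,z_j\rangle+\sum_{j=S}^{T-1}\langle w_j,\Delta_j\rangle+o(T).$$
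On a block, $w_j=a^{t+m-1-j}w_{t+m-1}$. By (10) and the strong law along blocks, the last sum is at least $-(C\sqrt\varepsilon+o(1))(T-S)-o(T)$. Incomplete blocks at the ends of the window contribute $o(T)$.

At marked times $v_t$ is a function of $(Z_t,J_t)$, so Lemma 3 applies to the vectors $-w_j/\kappa$. With (8) and (9) it gives
$$\sum_{j=S}^{T-1}\langle w_j,z_j\rangle\ge-\Bigl(\frac{\alpha^2}{2\kappa}+\frac{\kappa\alpha^2}2+C\sqrt\varepsilon+o(1)\Bigr)(T-S)-\kappa\Bigl(1+\frac1n\Bigr)M_{S,T}-o(T).$$
Average over the $m$ residue classes and use (7). Since $\varepsilon$ was arbitrary, the lemma follows. ∎

Lemmas 2, 4 and 5 combine into the main result.

**Theorem 1.** *Let $\theta<\pi/4$ and $c\ln n\to0$. There is a sequence $\varepsilon_n\to0$ such that, for all large $n$, every $f\in\mathcal C_\theta$ and every initial state, almost surely*
$$\liminf_{t\to\infty}\frac1t\ln\frac{\sigma_t}{\sigma_0}\ \ge\ \frac{R(\theta)-\varepsilon_n}n\ >0 .$$

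*Proof.* Let $y=s_*-\alpha>0$ and $\kappa=\alpha/y$. By (2), $dR=\beta^2-\alpha y$ and $2R=y^2-\alpha^2$. Therefore
$$(d+\kappa)R=\beta^2-\frac{\alpha^2}2\Bigl(\kappa+\frac1\kappa\Bigr).$$
Since $c\ln n\to0$, the three lemmas give
$$d(L_T-L_S)\ge K(T-S)-\kappa'M_{S,T}-o(T),$$
with $K=(d+\kappa)R-o(1)>0$ and $\kappa'=\kappa+o(1)$.

First let $S$ maximize $L$ on $[0,T]$. Then $M_{S,T}=0$, so $L_T\ge\max_{t\le T}L_t-o(T)$. This says that $M_{0,T}=L_T-L_0+o(T)$. Taking now $S=0$ gives $(d+\kappa')(L_T-L_0)\ge KT-o(T)$. ∎

Linear functions are studied as a model of the situations that threaten premature convergence. Theorem 1 yields a statement about these situations themselves. Call $x$ a *$\theta$-regular* point of a locally Lipschitz function $f$ if, almost everywhere near $x$, the gradient lies in a compact convex set of nonzero vectors within angle $\theta$ of one direction. Every non-critical point of a $C^1$ function is $\theta$-regular.

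**Corollary 1.** *For $\theta$, $c$ and $n$ as in Theorem 1, and any locally Lipschitz $f$ (with ties broken by index), the probability that $X_t$ converges to a $\theta$-regular point is zero.*

*Proof.* Cover these points by countably many open balls $B$, each with its set $K$ of gradients. Put $H(v)=\max_{g\in K}\langle g,v\rangle$ and $\tilde f(x)=\inf_{y\in B}(f(y)+H(x-y))$. Then $\tilde f=f$ on $B$, and $\tilde f(x)\le\tilde f(x+v)+H(-v)$. So $\tilde f\in\mathcal C_\theta$ after a rotation.

Suppose that $X_t$ converges to a point of $B$. For each rational $\varepsilon>0$, only finitely many iterations have all their children at distance more than $\varepsilon$ from the parent. The conditional Borel–Cantelli lemma and the Gaussian tail give $\sum_t\exp(-\eta/\sigma_t^2)<\infty$ for every $\eta>0$. Hence $\sigma_t\to0$ and, by the same lemma, all children lie in $B$ from some time $t_0$ on.

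From $t_0$ on, the run coincides with the run on $\tilde f$ driven by the same samples. For each $B$ and $t_0$, the step-size of the latter diverges almost surely, a contradiction. ∎

## 4 Divergence rate on the sharp ridge

The sharp ridge
$$f_\theta(x)=[x]_1\cos\theta+\|x^\perp\|\sin\theta$$
belongs to $\mathcal C_\theta$. In this section $f=f_\theta$, $c\to0$ and $cn\to\infty$. The relations $\preceq$ and $\approx$ now refer only to the windows with $S=0$.

After one iteration $X_t^\perp\ne0$ almost surely, so we assume this from the start. Define
$$u_t=\frac{X_t^\perp}{\|X_t^\perp\|},\qquad r_t=\frac{\|X_t^\perp\|}{\sigma_t},\qquad s_t=\min\Bigl(\frac n{r_t},\sqrt n\Bigr),\qquad y_t=\langle q_t,u_t\rangle .$$
We will see that the normalized step-size $s_t$ rarely falls below $s_*$, which caps the rate.

We drop the index $t$ when possible. Write $\xi^\perp=\zeta u+\eta$ with $\eta\perp u$, and put $r'=\|ru+\xi^\perp\|$ and $\bar r=\sqrt{r^2+n}$. Then
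$$r_{t+1}=e^{-\delta}r',\qquad u_{t+1}=\frac{ru+\xi^\perp}{r'},\qquad \frac n{\bar r}\le s\le\frac{\sqrt2\,n}{\bar r}.$$

**Lemma 6.** *The following estimates hold.*

*(i) $|h|\le C(1+s)$ and $\|b+\beta e_1+\alpha u\|^2\le Cs/\sqrt n$. Moreover $b\in\operatorname{span}(e_1,u)$.*

*(ii) $\mathbb E_t(r'-r)^2\le C(1+s^2)$ and $\mathbb E_t\ln^2(r'/\bar r)\le Cs^2/n^2$.*

*(iii) $\mathbb E_ty_{t+1}^2\le ay^2+\|q\|^2/(n-2)+Cc(1+s^2)$.*

*(iv) For fixed $K$, uniformly on $\{s\le K\}$,*
$$\mathbb E_t(r'-r)=\tfrac s2-\alpha+o(1),\qquad\mathbb E_ty_{t+1}=\bigl(a+O(\tfrac1n)\bigr)y+c\bigl(s-\alpha+o(1)\bigr).$$

*Proof.* For each child, define $\zeta$ and $r'$ from its step $N$ as above, and set
$$E:=r'-\bar r-\zeta=\frac{\|N^\perp\|^2-n+\zeta(2r-r'-\bar r)}{r'+\bar r}.$$
Since $|2r-r'-\bar r|\le\|N^\perp\|+\sqrt n$, the conditional $L^k$ norm of $E$ is at most $C_ks/\sqrt n\le C_k$. By Lemma 1(i), the same holds for the selected child.

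(i) Children are ranked by $[N]_1\cos\theta+(\zeta+E)\sin\theta$. Let $\xi^0$ be the step selected when $E$ is omitted. This is selection on a linear function, so $\mathbb E_t\xi^0=-\beta e_1-\alpha u$ and $|\mathbb E_t\|\xi^0\|^2-n|\le C$.

Condition on all the $\xi_{t,i}^\perp$. Differences of first coordinates have bounded density, so $\xi\ne\xi^0$ has conditional probability at most $C\sum_i|E_i|$. Consequently
$$|h|\le C+C\,\mathbb E_t\Bigl[\sum_i\bigl|\|\xi_{t,i}^\perp\|^2-n\bigr|\sum_j|E_j|\Bigr]\le C(1+s).$$
By symmetry $b\in\operatorname{span}(e_1,u)$. The Cauchy–Schwarz inequality in these two directions gives $\|b-\mathbb E_t\xi^0\|^2\le C\,\mathbb P(\xi\ne\xi^0\mid\mathcal F_t)\le Cs/\sqrt n$.

(ii) All moments of $r'-\bar r=\zeta+E$ are bounded, and $0\le\bar r-r\le s$. This gives the first claim. Next, $r'<\bar r/2$ has probability at most $C\bar r^{-8}$, and $1/r'\le1/\|\eta\|$ is bounded in $L^8$. Hence $\|1/r'\|_{L^4}\le C/\bar r$. The second claim follows from $|\ln(r'/\bar r)|\le|r'-\bar r|(1/r'+1/\bar r)$.

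(iii) We have
$$y_{t+1}=a\Bigl(y\,\frac{r+\zeta}{r'}+\frac{\langle q,\eta\rangle}{r'}\Bigr)+c\,\frac{r\zeta+\|\xi^\perp\|^2}{r'}. \tag{11}$$
Given $\mathcal F_t$, $\zeta$ and $\|\eta\|$, the vector $\eta$ is uniform on a sphere in dimension $n-2$. As $|r+\zeta|\le r'$ and $\|\eta\|\le r'$, the bracket has second moment at most $y^2+\|q\|^2/(n-2)$. The last fraction has $L^2$ norm at most $C(r+n)/\bar r\le C(1+s)$. We conclude by convexity of the square.

(iv) On $\{s\le K\}$ we have $r=n/s$, $\bar r-r=s/2+o(1)$ and $\mathbb E_t\zeta=-\alpha+o(1)$. This gives the first claim. Both $r/r'$ and $(r+\zeta)/r'$ equal $1+O(1/n)$ in $L^2$. In (11) the term containing $\eta$ has mean zero, and the last fraction equals $(r/r')(\zeta+s\|\xi^\perp\|^2/n)$. This gives the second claim. ∎

**Lemma 7.** *We have $s^2+y^2+(\mathbb E_t\Gamma)^2\preceq C$. For each fixed Lipschitz function $\psi$ on $[0,\infty)$ with compact support,*
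$$\pm\,\psi(s)\bigl(\mathbb E_t\Gamma-\mu^2+\alpha s\bigr)\preceq o(1). \tag{12}$$

*Proof.* Lemmas 2 and 6 give
$$y^2\preceq C(1+s^2),\qquad|\mathbb E_t\Gamma|\le C(1+|[q]_1|+|y|+s). \tag{13}$$
The distance $\|X_t^\perp\|$ is multiplied at each iteration by $r'/r$, and $\ln(\bar r/r)\ge n/(2\bar r^2)\ge s^2/(4n)$. On the other hand $\|X_T\|\le\|X_0\|+\sum_{t<T}\sigma_t\|\xi_t\|$. With Lemmas 6(ii) and 2 we obtain
$$\sum_{t<T}\Bigl(\frac{s_t^2}4-Cs_t\Bigr)\le n\ln\|X_T^\perp\|+o(T)\le M_{0,T}+o(T)\le\frac1d\sum_{t<T}|\mathbb E_t\Gamma_t|+o(T).$$
So $s^2\preceq C(1+s+|y|)$. By (13) and Young's inequality, $s^2\preceq s^2/2+C$. The first claim follows.

Separating mean and variance in the recursion for $[q]_1+\beta$ gives $([q]_1+\beta)^2\preceq([b]_1+\beta)^2+\lambda c\preceq o(1)$. With Lemma 6(i) and the first claim,
$$|\mathbb E_t\Gamma-\beta^2+\alpha y|\preceq o(1). \tag{14}$$

For large $n$ we have $\psi(s)=\psi(n/r)$. This function is $C/n$-Lipschitz in $r$ and $C$-Lipschitz in $\ln r$. Hence $\Delta:=\psi(s_{t+1})-\psi(s_t)$ satisfies
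$$\Delta^2\le C\bigl(\delta^2+(r'-r)^2/n^2\bigr)\preceq Cc/n .$$
Now $\psi(s_t)y_t\approx\psi(s_{t+1})y_{t+1}\approx\psi(s_t)\mathbb E_ty_{t+1}+\Delta\,y_{t+1}$. By Lemma 6(iv) and $cn\to\infty$,
$$\pm\,c\,\psi(s)(y-s+\alpha)\preceq C\sqrt{c/n}+C/n+o(c)=o(c).$$
Dividing by $c$ and using (14) proves (12). ∎

**Theorem 2.** *Let $0<\theta<\pi/2$, $c\to0$ and $cn\to\infty$. There is a sequence $\varepsilon_n\to0$ such that on $f_\theta$, for all large $n$ and every initial state, almost surely*
$$\limsup_{t\to\infty}\frac1t\ln\frac{\sigma_t}{\sigma_0}\ \le\ \frac{R(\theta)+\varepsilon_n}n .$$
*In particular, if $\theta>\pi/4$ and $n$ is large, then $\sigma_t\to0$ geometrically and $X_t$ converges to a finite point, although $f_\theta$ decreases linearly along $-e_1$ from every point.*

*Proof.* Let $\psi(s)=\max(s_*-s,0)$. We first show that $\psi(s_t)\preceq o(1)$.

Put $\vartheta_t=\exp(a^2A_t/(2cdn))$. By (5), the increment of $\ln(\sigma_t\vartheta_t)$ is exactly $\Gamma_t/(dn)$. We have $\vartheta_t\ge e^{-1/(2d)}$ because $A_t\ge-cn$, and $\ln^2\vartheta_t\preceq C/(cn)=o(1)$ by Lemma 2. Define
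$$\Lambda(v)=\int_v^\infty\psi(e^x)\,dx,\qquad V_t=\Lambda\Bigl(\ln\frac{n\vartheta_t}{r_t}\Bigr)\ge0,\qquad\text{so that}\qquad V_{t+1}=\Lambda\Bigl(\ln\frac{n\vartheta_t}{r'}+\frac{\Gamma_t}{dn}\Bigr).$$
The derivative $\Lambda'$ is $s_*$-Lipschitz. The function $r\mapsto\psi(n\vartheta/r)$ vanishes for $r\le n/C$ and is $C/n$-Lipschitz. The derivative of $r\mapsto\Lambda(\ln(n\vartheta/r))$ is $\psi(n\vartheta/r)/r$, which is $C/n^2$-Lipschitz. Two Taylor expansions therefore give, for large $n$,
$$n(V_{t+1}-V_t)\le\psi(\vartheta s)\Bigl(s(r'-r)-\frac\Gamma d\Bigr)+\frac Cn\bigl((r'-r)^2+\Gamma^2\bigr).$$
The partial sums of the left side are at least $-nV_0$, and the last term is $\preceq C(1+cn)/n=o(1)$.

Both $\psi(\vartheta s)$ and $\psi(s)$ vanish for $s>s_*e^{1/(2d)}$, and they differ by at most $s_*|\ln\vartheta|$. We take conditional expectations, apply Lemma 6(iv), and replace $\psi(\vartheta s)$ by $\psi(s)$ using the first claim of Lemma 7. With (12) this gives
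$$0\preceq\psi(s)\Bigl(\frac{s^2}2-\alpha s-\frac{\mathbb E_t\Gamma}d\Bigr)+o(1)\preceq-\psi(s)G(s)+o(1).$$
Since $\psi G\ge s'\psi^2/2$, we obtain $\psi(s)\preceq o(1)$.

Now let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,K]$ and to zero beyond $K+1$. Then $(1-\chi(s))^2\le s^2/K^2\preceq C/K^2$. Also $\mu^2-\alpha s\le dR+\alpha\psi(s)$. By Lemma 7,
$$dn\,\delta_t\approx\mathbb E_t\Gamma\preceq\chi(s)(\mu^2-\alpha s)+C/K+o(1)\preceq dR+C/K+o(1).$$
Here $C$ does not depend on $K$, and $K$ is arbitrary. This proves the bound.

If $\theta>\pi/4$, then $R(\theta)<0$. As $\|\xi_t\|=o(t)$, the series $\sum_t\sigma_t\|\xi_t\|$ converges. ∎

## 5 Study of time-dependent functions

Theorem 1 cannot be obtained from the angle condition at each iteration alone. It is essential that the same function is used throughout the run.

**Proposition 1.** *Let $\theta>0$, $c\to0$ and $cn\to\infty$. There are $\mathcal F_t$-measurable linear functions $f_t\in\mathcal C_\theta$ such that, if iteration $t$ uses $f_t$ and $n$ is large, then $\sigma_t\to0$ geometrically almost surely.*

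*Proof.* Let $f_t$ have gradient $e_1\cos\theta+u_t\sin\theta$, where $u_t\perp e_1$ is a unit vector with $\langle q_t,u_t\rangle=\|q_t^\perp\|$. Then $b_t=-\beta e_1-\alpha u_t$ and $|h_t|\le C$, and Lemma 2 still applies. From $\|q_t\|\ge\sqrt{cn/2}-|A_t|/\sqrt{cn/2}$ we get $\|q_t^\perp\|\succeq\sqrt{cn/2}-C$. Hence $dn\,\delta_t\preceq C-a\alpha\sqrt{cn/2}$, which is negative for large $n$. ∎

## 6 Summary

The geometric divergence proved in [4] for linear functions extends, in large dimension and for every $\lambda\ge2$, to all cone-monotone functions of angle $\theta<\pi/4$. As a consequence, CSA almost surely does not converge to a non-critical point of a $C^1$ function.

For $1/n\ll c\ll1/\ln n$, which includes $c=1/\sqrt n$, Theorems 1 and 2 match. The smallest almost sure rate on $\mathcal C_\theta$ is $(R(\theta)+o(1))/n$, the sharp ridge attains it, and the angle $\pi/4$ cannot be increased. This angle depends neither on $\lambda$ nor on the damping. As $\theta\to0$, $R(\theta)$ tends to the linear value $\mu^2/d$.

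The lower bound also holds for $c=O(1/n)$, but we do not claim that it is sharp there. The sign of the rate at $\theta=\pi/4$ is not decided.
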